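# Magnetization Enumerator of Random Gallager Codes under Worst-Case Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The magnetization enumerator counts the noise vectors of a given magnetization that have the same syndrome as the true noise. We ask how large it can be when the noise is chosen after the code is known. We treat random regular Gallager codes with any fixed column and row weights $3\le C<K$, at any fixed positive magnetization. With high probability, and for all noise vectors at once, the enumerator is asymptotically at most the positive part of the annealed weight enumerator. Where the latter is positive, the bound decreases linearly with the number of violated checks. We also show that these codes are list decodable, with a list size independent of the length, at every radius below Gallager's bound on the minimum distance. For the usual small degrees this is nearly twice the Johnson radius.

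## 1 Introduction

Van Mourik, Saad and Kabashima [1] compare two descriptions of a Gallager code. The weight enumerator $\mathcal W$ counts codewords by their distance from a codeword, and the magnetization enumerator $\mathcal M$ counts them by their distance from the received word. The two agree at zero noise, and the numerical results of [1] indicate that random noise only moves the nearest wrong codeword further away. We ask whether *any* noise, chosen with full knowledge of the code, can raise $\mathcal M$ above $\mathcal W$. In geometric terms, is any Hamming ball more crowded than one centred on a codeword?

For random regular codes with $3\le C<K$ and relative radius below $1/2$, we show that no ball exceeds, at exponential order, the average count for a ball centred on a codeword (Theorem 2). Below Gallager's distance bound $\delta$ [2], every ball contains boundedly many codewords (Theorem 3). Both results follow from a comparison between cosets of the same code (Theorem 1).

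The closest earlier results are these.

- Sullivan's inequality [3] says that, for $0<\theta\le1$, the sum of $\theta^{\rm weight}$ over a coset of a linear code is at most the sum over the code. This bounds $\mathcal M$ only by the concave hull of $\mathcal W$, which is positive at every positive radius. For general linear codes, balls of radius well below the minimum distance can contain superpolynomially many codewords [4].
- Wadayama [5] computed the average enumerator of a coset whose syndrome is fixed in advance. This does not control a syndrome that depends on the code.
- Mosheiff, Resch, Ron-Zewi, Silas and Wootters [6] proved that Gallager codes approach list decoding capacity when the degrees are sufficiently large; see also [7]. For the small degrees considered in [1], the best earlier guarantee we know is the Johnson radius $\frac12(1-\sqrt{1-2\delta})$.

## 2 Gallager code

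Fix integers $3\le C<K$. There are $M$ bits, each owning $C$ sockets. The sockets are put in uniformly random order and cut into $Q=CM/K$ consecutive groups of $K$, called checks. We write $\partial a$ for the list of bits in check $a$, with multiplicity.

"With high probability" (w.h.p.) refers to this ensemble as $M\to\infty$. The probability that no check contains a repeated bit is bounded away from zero, so such statements also hold for a uniformly random matrix with these row and column weights. Logarithms are natural, and $H$ denotes entropy, or the binary entropy function when its argument is a number.

A noise vector is $n\in\{\pm1\}^M$. Its magnetization is $m(n)=\frac1M\sum_in_i$, and its relative weight is $(1-m(n))/2$. Put $n_{\partial a}=\prod_{i\in\partial a}n_i$. For a syndrome $z\in\{\pm1\}^Q$, let $|z|$ be the number of entries equal to $-1$, and let
$$V_z(n)=\#\{a:\ n_{\partial a}\ne z_a\}.$$
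Define
$$N_z(w)=\#\{n:\ V_z(n)=0,\ m(n)\ge1-2w\}.$$
If the true noise $n^o$ has syndrome $z$, then $N_z(w)$ is the number of codewords within distance $wM$ of the received word. The conditioned magnetization enumerator of [1] satisfies
$$\mathcal M_{\mathbf A,n^o}(1-2w)\le\tfrac1M\ln N_z(w).$$
The code itself corresponds to $z=\mathbf 1$.

Let $P_0(x)$ and $P_1(x)$ be the even and odd parts of $(1+x)^K$. For $0\le\eta\le1$ set
$$\mathcal W_\eta(v)=(1-C)H(v)+\frac CK\,\inf_{x>0}\,\ln\frac{P_0(x)+\eta P_1(x)}{x^{Kv}}.\tag{1}$$
Then $\mathcal W=\mathcal W_0$ is the annealed weight enumerator, written as a function of relative weight. The following facts are standard for $\eta=0$ [2,8]. We include the short proofs.

**Lemma 1.**

(a) *If $vM$ is an integer, then*
$$\mathbb E\sum_{n:\,m(n)=1-2v}\eta^{V_{\mathbf 1}(n)}\le(CM+1)\,e^{M\mathcal W_\eta(v)}.$$
*Also $\mathcal W_\eta\le\ln2$ on $[0,1]$, and $\mathcal W_\eta\le\mathcal W+\eta$ on $[0,\frac12]$.*

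(b) *$\mathcal W(0)=0$, and $\mathcal W$ has a unique zero $\delta$ in $(0,\frac12)$. It is negative on $(0,\delta)$, and $\mathcal W'>0$ on $[\delta,\frac12)$.*

(c) *For some $d>0$, the minimum distance is w.h.p. at least $dM$.*

*Proof.* We begin with (b). For $\eta=0$ and $0<v<\frac12$, the minimizer in (1) is $x=\tanh s$, where
$$v=\frac{xy}{1+xy},\qquad y=\tanh((K-1)s),\qquad s>0.$$
Here $v$ increases with $s$, and $\mathcal W'(v)=(C-1)\ln y-\ln x$. The $s$-derivative of this expression is
$$\frac{2(C-1)(K-1)}{\sinh(2(K-1)s)}-\frac2{\sinh 2s},$$
which changes sign once, from positive to negative. Since $\mathcal W'\to-\infty$ as $s\to0$ and $\mathcal W'\to0$ as $s\to\infty$, the derivative $\mathcal W'$ is first negative and then positive. Together with $\mathcal W(0)=0$ and $\mathcal W(\frac12)=(1-C/K)\ln2>0$, this gives (b).

For (a), a vector of weight $k=vM$ occupies a uniformly random set of $Ck$ socket positions. The expectation therefore equals
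$$\binom Mk\binom{CM}{Ck}^{-1}[x^{Ck}]\,(P_0+\eta P_1)^Q.\tag{2}$$
Bound the coefficient by $(P_0+\eta P_1)^Qx^{-Ck}$ and use the entropy bounds for binomial coefficients. The two bounds on $\mathcal W_\eta$ follow from $P_0+\eta P_1\le(1+x)^K$, and from $P_1\le P_0$ for $x\le1$.

For (c), take $\eta=0$ and $x=\sqrt{k/M}$. Use $\binom Mk\le(eM/k)^k$, $\binom{CM}{Ck}\ge(M/k)^{Ck}$ and $P_0\le1+2^Kx^2$. Then (2) is at most $\big(e^{2^K+1}\sqrt{k/M}\big)^k$. For small $d$, the sum over $1\le k\le dM$ tends to zero. ∎

## 3 The statistical physics approach

We give each violated check a Boltzmann weight $\eta>0$ and let the magnetization have a nonlinear potential $g$:
$$Z(z)=\sum_ne^{Mg(m(n))}\,\eta^{V_z(n)}.$$
For $F>0$ put
$$c=\tfrac14\tanh F,\qquad \lambda=\lambda(F)=\min\Big\{\frac{2\ln\cosh F}{C+1},\ \frac{\ln(1+c^K)}3\Big\}>0.\tag{3}$$

**Theorem 1.** *Let $F>0$, $0<\eta\le\frac13$ and $\varepsilon>0$. Let $g$ be continuously differentiable on $[-1,1]$ with $g'\ge F$. Then w.h.p., for all $z\in\{\pm1\}^Q$,*
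$$\ln Z(z)\le\ln Z(\mathbf 1)-\lambda|z|+\varepsilon M.$$

For linear $g$, the bound $Z(z)\le Z(\mathbf 1)$ is Sullivan's inequality. A nonlinear $g$ can select magnetizations at which $\mathcal W$ lies below its concave hull.

The proof samples a nearly optimal syndrome and shows that it has few negative entries. It uses two known devices. One is Monasson's weak coupling to a reference configuration, which selects a single state [9]. The other is the pinning lemma [10,11], applied to a cavity as in the work of Coja-Oghlan and Perkins [12].

### The sampled syndrome

Let $T=\lfloor\sqrt M\rfloor$ and discard the last $T$ checks, keeping $q=Q-T$. This changes $\ln Z(z)$ and $|z|$ by $O(T)$, uniformly in $z$. It therefore suffices to treat the reduced system. For the rest of this section, $Z$ refers to that system and $z\in\{\pm1\}^q$.

Put $\tau=(1-\eta)/(1+\eta)\in[\frac12,1)$ and $\psi(s)=(1+\tau s)/(1+\tau)$, so that $\psi(1)=1$ and $\psi(-1)=\eta$. Fix $\kappa=\varepsilon/8$ and a large integer $L$. For $b\in\{j/L:\ |j|\le L\}^M$ define
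$$Y(z,b)=e^{\lambda|z|}\sum_n\exp\big[Mg(m(n))-\kappa\|n-b\|^2\big]\prod_{a\le q}\psi(z_an_{\partial a}),\tag{4}$$
where the norm is Euclidean. Clearly
$$\ln Y(z,b)\le\ln Z(z)+\lambda|z|\le\ln Y(z,b)+4\kappa M.\tag{5}$$

Given the code, draw $(z,b)$ with probability proportional to $Y(z,b)^L$. Let $\mu$ be the Gibbs measure on $n$ defined by the summands of (4). We write $\langle\cdot\rangle$ for its average and $\langle\cdot\rangle_S$ for its average conditioned on a set $S$.

Call an event *rare* if its probability satisfies $\lim_{L\to\infty}\limsup_{M\to\infty}\mathbb P=0$. Write $o_*(1)$ for any random variable $X$ such that $\{|X|>\theta\}$ is rare for every $\theta>0$.

The sampled pair is nearly optimal in two senses. First, there are at most $(4L+2)^M$ pairs. With $\Delta=(1+\ln(4L+2))/L$, it follows that
$$\ln Y(z,b)\ge\max\ln Y-\Delta M\tag{6}$$
with probability at least $1-e^{-M}$. Second, for any bijection $\phi$ of the set of pairs, which may depend on the code,
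$$\mathbb P\big(Y(\phi(z,b))\ge e^\lambda Y(z,b)\big)\le e^{-\lambda L}.\tag{7}$$
Indeed, on this event $Y^L\le e^{-\lambda L}(Y\circ\phi)^L$, and we may sum over pairs.

### The local magnetizations

**Lemma 2.** *Let $\rho^2=2\Delta/\kappa+1/L^2$, so that $\rho\to0$ as $L\to\infty$. If (6) holds, then every set $S$ with $\mu(S)\ge e^{-\Delta M}$ satisfies*
$$\|\langle n\rangle_S-b\|^2\le\rho^2M.$$

*Proof.* Let $t=\langle n\rangle_S$ and round it to a grid vector $b'$, so that $\|t-b'\|^2\le M/L^2$. By (6) and Jensen's inequality on $S$,
$$e^{\Delta M}\ge\frac{Y(z,b')}{Y(z,b)}=\Big\langle e^{\kappa\|n-b\|^2-\kappa\|n-b'\|^2}\Big\rangle\ge\mu(S)\,e^{\kappa\|t-b\|^2-\kappa\|t-b'\|^2}.$$
Taking logarithms gives the claim. ∎

Let $\bar b=\frac1M\sum_ib_i$. Apply Lemma 2 and the Cauchy–Schwarz inequality to the sets $\{m(n)>\bar b+\rho\}$ and $\{m(n)<\bar b-\rho\}$. Under (6) we obtain
$$\mu\big(|m(n)-\bar b|>\rho\big)\le2e^{-\Delta M}.\tag{8}$$

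**Lemma 3.** *For an independent, uniformly chosen bit $i$, we have $\langle n_i\rangle\ge2c-o_*(1)$.*

*Proof.* Let $\phi_i$ be the gauge transformation that reverses $b_i$ and reverses $z_a$ once for each occurrence of $i$ in $\partial a$. It is an involution and changes $|z|$ by at most $C$. Substituting $n_i\to-n_i$ in (4) gives
$$\frac{Y(\phi_i(z,b))}{Y(z,b)}\ge e^{-C\lambda}\Big\langle e^{M[g(m(n)-2n_i/M)-g(m(n))]}\Big\rangle.$$
The exponent equals $-2n_ig'(\xi)$ for some $\xi$ within $2/M$ of $m(n)$. Put $\gamma=g'(\bar b)\ge F$. Since $g'$ is bounded and uniformly continuous, (8) shows that the average is
$$\cosh2\gamma-\langle n_i\rangle\sinh2\gamma+o_*(1).$$
By (7) and (3), outside a rare event this is at most $e^{(C+1)\lambda}\le\cosh^2\gamma$. Hence
$$\langle n_i\rangle\ge\frac{\sinh^2\gamma}{\sinh2\gamma}-o_*(1)\ge\tfrac12\tanh F-o_*(1).\qquad∎$$

### The cavity of one check

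Let $i_1,\dots,i_K$ be the bits of check $q$. Let $j_1,\dots,j_{KT}$ be the bits of the discarded checks, in socket order. Choose $r$ uniformly in $\{0,\dots,T-1\}$, draw $n^*$ from $\mu$, and put
$$S^*=\{n:\ n_{j_l}=n^*_{j_l}\text{ for all }l\le r\}.$$
Let $\mu^-$ be the Gibbs measure obtained by omitting the factor $\psi(z_qn_{\partial q})$.

**Lemma 4.** *Fix $L$. Under $\mu^-(\cdot\,|\,S^*)$, the total variation distance between the joint law of $n_{i_1},\dots,n_{i_K}$ and the product of its marginals tends to zero in probability as $M\to\infty$.*

*Proof.* Let $\mathbb P^-$ be the law of the whole experiment when the factor $\psi(z_qn_{\partial q})$ is omitted both in drawing $(z,b)$ and in drawing $n^*$. This factor lies in $[\eta,1]$, so $\mathbb P\le\eta^{-L-1}\mathbb P^-$. It suffices to prove the lemma under $\mathbb P^-$.

Under $\mathbb P^-$, condition on checks $1,\dots,q-1$ and on $(z,b)$. This fixes $\mu^-$, while the remaining $K(T+1)$ sockets are still in uniformly random order. Let $h_l$ be the average over this order of
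$$H_{\mu^-}(n_{j_{l+1}}\mid n_{j_1},\dots,n_{j_l}).$$
By exchangeability, $h_l$ is nonincreasing, and $0\le h_l\le\ln2$.

For a given $r$, the chain rule and exchangeability show that the expected relative entropy of the joint law from the product of its marginals is
$$\sum_{k=0}^{K-1}(h_r-h_{r+k})\le K(h_r-h_{r+K}).$$
The average over $r$ is at most $K^2\ln2/T$. Pinsker's inequality completes the proof. ∎

**Lemma 5.** *Let $u_1,\dots,u_K\in[-1,1]$. Let $t_k$ be the mean of $s_k$ under the law on $\{\pm1\}^K$ proportional to*
$$(1-\tau s_1\cdots s_K)\prod_k(1+u_ks_k).$$
*If every $t_k$ is positive, then $u_k\ge t_k$ for every $k$.*

*Proof.* Let $U=\prod_ku_k$, and let $U_k$ and $U_{kl}$ be this product with the indicated factors omitted. Then, for $k\ne l$,
$$t_k=\frac{u_k-\tau U_k}{1-\tau U},\qquad t_k+t_l=\frac{(u_k+u_l)(1-\tau U_{kl})}{1-\tau U}.$$
Thus $u_k+u_l>0$ for all $k\ne l$. If some $u_k\le0$, all the others are positive, which gives $t_k<0$, a contradiction. So all the $u_k$ are positive. Then $U_k\ge u_kU$, and the first formula gives $t_k\le u_k$. ∎

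### Proof of Theorem 1

We first show that the event $\{z_q=-1\}$ is rare.

The pinned spins take at most $2^T$ joint values. Hence $\mu(S^*)\ge e^{-\Delta M}$ except with probability at most $2^Te^{-\Delta M}$. Apply Lemma 2 to $S^*$ and to the whole space, and then apply Lemma 3. For a uniformly chosen bit $i$, the event $\langle n_i\rangle_{S^*}<3c/2$ is rare.

Permuting the $q$ retained checks together with the entries of $z$ preserves the joint law and leaves $\mu$ and $S^*$ unchanged. Each bit lies in at most $C$ checks. Therefore
$$\mathbb P\Big(\min_k\langle n_{i_k}\rangle_{S^*}<\tfrac{3c}2\Big)\le\frac Cq\,\mathbb E\,\#\Big\{i:\ \langle n_i\rangle_{S^*}<\tfrac{3c}2\Big\},\tag{9}$$
so the event on the left is rare too.

Suppose that $z_q=-1$. Let $u_k$ be the mean of $n_{i_k}$ under $\mu^-(\cdot\,|\,S^*)$. The measure $\mu(\cdot\,|\,S^*)$ is obtained from $\mu^-(\cdot\,|\,S^*)$ by reweighting with $\psi(-n_{\partial q})\in[\eta,1]$. By Lemma 4, the law of the $K$ spins under $\mu(\cdot\,|\,S^*)$ is within $o_*(1)$ of the law in Lemma 5. By (9), outside a rare event every $t_k\ge c$, and so $U\ge c^K$.

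Put $\chi=\psi(n_{\partial q})/\psi(-n_{\partial q})$. On the event $z_q=-1$ we now have
$$\langle\chi\rangle_{S^*}=\frac{1+\tau U}{1-\tau U}+o_*(1)\ge1+c^K-o_*(1).$$
All these variables are bounded, and averaging $\langle\chi\rangle_{S^*}$ over $n^*$ and $r$ gives $\langle\chi\rangle$. Hence, on the same event,
$$\langle\chi\rangle\ge1+c^K-o_*(1)\ge e^{3\lambda}-o_*(1).$$
Changing $z_q$ from $-1$ to $+1$ multiplies $Y$ by $e^{-\lambda}\langle\chi\rangle\ge e^{2\lambda}-o_*(1)$. Apply (7) with $\phi$ the reversal of $z_q$. It follows that $\{z_q=-1\}$ is rare.

By exchangeability, $\mathbb E|z|=q\,\mathbb P(z_q=-1)$. Thus $|z|/M=o_*(1)$ for the sampled syndrome. Also $Z(z)\le\eta^{-|z|}Z(\mathbf 1)$. Using (5) and (6), outside a rare event,
$$\begin{aligned}\max_{z'}\big[\ln Z(z')+\lambda|z'|\big]&\le\ln Z(z)+\lambda|z|+(4\kappa+\Delta)M\\&\le\ln Z(\mathbf 1)+\big(\tfrac\varepsilon2+o_*(1)\big)M.\end{aligned}$$
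So failure of the asserted inequality is rare. That event depends only on the code and not on $L$. Its probability therefore tends to zero as $M\to\infty$. ∎

## 4 Qualitative picture

The proof can be read as the best strategy of an adversary who chooses the syndrome. The adversary may move the centre of the ball in any coordinate, so at the optimum almost every bit has a local magnetization bounded away from zero and positive. A check with $z_a=-1$ whose bits are all positively magnetized must be acting against its cavity fields, and reversing it increases the partition function. The best syndrome is thus essentially that of zero noise.

To turn this into a bound on enumerators, define
$$N_z^\eta(w)=\sum_{n:\ m(n)\ge1-2w}\eta^{V_z(n)}\ \ge\ N_z(w).$$

**Lemma 6.** *Let $0<w<w'<\frac12$, $F>0$, $0<\eta\le\frac13$ and $\varepsilon>0$. Then w.h.p., for all $z$,*
$$\frac1M\ln N_z^\eta(w)\le\sup_{0\le v\le w'}\big[\mathcal W_\eta(v)+2F(w-v)\big]-\lambda(F)\frac{|z|}M+\varepsilon.$$

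*Proof.* Put $m=1-2w$ and
$$g(u)=F(u-m)-\frac{\ln2}{4(w'-w)^2}\,\big(\max\{m-u,0\}\big)^2.$$
Then $g'\ge F$. Since $g\ge0$ on $[m,1]$, we have $N_z^\eta(w)\le Z(z)$.

By Lemma 1(a), $\mathbb EZ(\mathbf 1)$ is at most a polynomial in $M$ times
$$\exp\Big(M\sup_v\big[\mathcal W_\eta(v)+g(1-2v)\big]\Big).$$
For $v\le w'$ use $g(1-2v)\le2F(w-v)$. For $v>w'$ the bracket is at most $0$, which is less than its value at $v=0$. Markov's inequality and Theorem 1 finish the proof. ∎

**Theorem 2.** *Let $3\le C<K$ and $\delta<w<\frac12$. There is $\lambda>0$, depending only on $w,K,C$, such that for every $\varepsilon>0$, w.h.p.,*
$$\frac1M\ln N_z(w)\le\mathcal W(w)-\lambda\frac{|z|}M+\varepsilon\qquad\text{for all }z.$$

*Proof.* By Lemma 1(b), the quotient $(\mathcal W(w)-\mathcal W(v))/(w-v)$ extends to a positive continuous function of $v\in[0,w]$. Let $2F$ be its minimum. By Lemma 1(a,b), the supremum in Lemma 6 is then at most $\mathcal W(w')+\eta$. Take $w'$ close to $w$ and $\eta$ small. Neither choice affects $\lambda(F)$. ∎

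Since $N_z(w)$ increases with $w$, letting $w\downarrow\delta$ also covers the smaller radii. For each fixed $m\in(0,1)$ and $\varepsilon>0$, w.h.p.,
$$\max_{n^o}\ \mathcal M_{\mathbf A,n^o}(m)\le\max\Big\{0,\ \mathcal W\Big(\frac{1-m}2\Big)\Big\}+\varepsilon.\tag{10}$$
For $\delta<w<\frac12$, a ball can reach the exponent $\mathcal W(w)$ only if its centre violates a vanishing fraction of the checks.

## 5 Critical noise level for list decoding: results

Below $\delta$, equation (10) bounds the number of candidates only by $e^{o(M)}$. We now reduce this to a constant.

**Theorem 3.** *Let $3\le C<K$ and $0<w<\delta$. There is a constant $B=B(w,K,C)$ such that, w.h.p., every Hamming ball of radius $wM$ contains at most $B$ codewords.*

*Proof.* Deleting a fraction $\eta$ of the checks creates an entropy of order at most $\eta^2$ per bit. Restoring them costs order $\eta$ for each member of a suitably chosen sublist. We make these two estimates in turn.

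*Step 1: softened checks.* Fix $w'\in(w,\delta)$. Taking $x=\sqrt v$ in (1) gives
$$\mathcal W_\eta(v)\le-\Big(\frac C2-1\Big)v\ln\frac1v+2^K\big(v+\eta\sqrt v\big).$$
For $v\le v_0=e^{-2(2^K+1)}$, this is at most $-v+2^K\eta\sqrt v\le4^{K-1}\eta^2$. For $v_0\le v\le w'$, Lemma 1 gives $\mathcal W_\eta(v)\le\mathcal W(v)+\eta<0$ once $\eta$ is small.

Apply Lemma 6 with $F=\varepsilon=\eta^2$. For every sufficiently small fixed $\eta$, w.h.p.,
$$N_z^\eta(w)\le e^{4^K\eta^2M}\qquad\text{for all }z.\tag{11}$$
With $d$ from Lemma 1(c), fix such an $\eta$ and then an integer $\ell$ so that
$$4^K\eta\le\frac{dC}{8K},\qquad\ell>\frac{8K\ln2}{\eta dC}.\tag{12}$$
Put $B=2^{2^\ell}$.

*Step 2: a sublist of high entropy.* Given vectors $n^1,\dots,n^\ell$, give bit $i$ and its sockets the *label* $(n_i^1,\dots,n_i^\ell)$. Suppose that the code has distance at least $dM$ and that $N_z(w)>B$. We claim that $\ell$ vectors from this list can be chosen so that the empirical distribution $\pi$ of the labels satisfies
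$$H(\pi)\ge\ell d\ln2.\tag{13}$$

After $j<\ell$ choices, the bits are divided by their partial labels into at most $2^j$ cells. At most $B$ vectors are constant on every cell. Each of them is at distance less than $dM/2$ from at most one list member. Some list member is therefore at distance at least $dM/2$ from all of them. Since $H(f)\ge2\ln2\cdot\min(f,1-f)$, choosing this member raises the label entropy by at least $d\ln2$. This proves (13).

*Step 3: marking checks.* Mark each check independently with probability $\eta$, and let $D$ be the set of marked checks. Let $\mathcal L_z$ be the set of vectors with $m(n)\ge1-2w$ that agree with $z$ on all unmarked checks. For a fixed code, $\mathbb E_D|\mathcal L_z|=N_z^\eta(w)$.

Let $\mathcal E$ be the event that $|D|\ge\eta Q/2$ and there exist $z$ and $n^1,\dots,n^\ell\in\mathcal L_z$ such that:

1. $|\mathcal L_z|\le Me^{4^K\eta^2M}$;
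2. the labels of the sockets of the marked checks have empirical entropy at least $\ell d/2$;
3. all $\ell$ vectors also agree with $z$ on the marked checks.

Consider a code that satisfies (11), has distance at least $dM$, and has $N_z(w)>B$ for some $z$. Choose $z$ and the vectors of Step 2 before drawing $D$. Condition 3 is automatic, and condition 1 fails with probability at most $1/M$. By Chebyshev's inequality, $|D|/Q-\eta$ tends to zero in probability, as does the difference between $\pi$ and the label distribution on the marked sockets. Since $\ln2>\frac12$, the event $\mathcal E$ has probability $1-o(1)$, uniformly over such codes. It remains to show that $\mathbb P(\mathcal E)\to0$.

*Step 4: restoring the marked checks.* Condition on $D$ and on the sockets of each unmarked check, and put $k=|D|$. This fixes every set $\mathcal L_z$, and it decides conditions 1 and 2 for every $z$ and every tuple. The remaining $Kk$ sockets are in uniformly random order.

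Fix $z$ and a tuple, and let $\pi'$ be the label distribution on these sockets. Their label sequence is uniform over at least $e^{KkH(\pi')}/\mathrm{poly}(M)$ possibilities.

To count the sequences satisfying condition 3, specify the empirical distributions $\pi_1,\dots,\pi_K$ of the labels in the $K$ positions of a marked check. There are polynomially many choices. These distributions average to $\pi'$, so $\sum_jH(\pi_j)\le KH(\pi')$. The labels in any one position are determined by the other positions and by $z$. Omitting the position of largest entropy leaves at most $e^{(K-1)kH(\pi')}$ sequences.

Condition 3 thus has conditional probability at most $\mathrm{poly}(M)\,e^{-kH(\pi')}$. Sum over the at most $2^M$ syndromes, and over the tuples for which conditions 1 and 2 hold. With $k\ge\eta Q/2$, this gives
$$\mathbb P(\mathcal E)\le\mathrm{poly}(M)\exp\Big(M\Big[\ln2+4^K\eta^2\ell-\frac{\eta\ell dC}{4K}\Big]\Big).$$
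By (12), this tends to zero. ∎

Theorems 2 and 3 are unconditional. They are also optimal whenever the annealed weight enumerator is attained with non-vanishing probability.

**Proposition 1.** *Let $\delta<w<\frac12$. Assume that, for each $\varepsilon>0$, the probability of $N_{\mathbf 1}(w)\ge e^{M(\mathcal W(w)-\varepsilon)}$ stays bounded away from zero. Then $\frac1M\ln\max_zN_z(w)\to\mathcal W(w)$ in probability.*

*Proof.* Exchanging two sockets alters at most two checks, so each new coset is contained in a union of at most four old ones, and conversely. Hence $\ln\max_zN_z(w)$ changes by at most $\ln4$. By Azuma's inequality for random permutations, it is within $o(M)$ of its mean w.h.p. The assumption forces this mean to be at least $M\mathcal W(w)-o(M)$. Theorem 2 gives the upper bound. ∎

The assumption is a weak form of the equality between quenched and annealed weight enumerators asserted in [1], and we do not prove it here. Rathi [13] derives it from conditions on an explicit system of polynomial equations, and reports numerical results for $(K,C)=(6,3)$ and $(4,3)$, among others. When it holds for $w$ arbitrarily close to $\delta$, the list decoding radius is exactly $\delta$: the largest list is bounded below this radius and exponentially large above it.

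Table 1 gives numerical values for the four ensembles considered in [1].

| $(K,C)$ | $(6,3)$ | $(5,3)$ | $(6,4)$ | $(4,3)$ |
|---|---|---|---|---|
| Design rate | 1/2 | 2/5 | 1/3 | 1/4 |
| Unique decoding, $\delta/2$ | 0.0114 | 0.0227 | 0.0644 | 0.0561 |
| Johnson radius | 0.0115 | 0.0232 | 0.0692 | 0.0596 |
| **Theorem 3, $\delta$** | **0.0227** | **0.0454** | **0.1288** | **0.1122** |
| Random noise, replica estimate [1] | 0.0998 | 0.1365 | 0.1725 | 0.2095 |

**Table 1.** Guaranteed decoding radii for worst-case noise, compared with the estimated critical level for the binary symmetric channel.

## 6 Conclusions

For random regular Gallager codes with $3\le C<K$, the positive part of the annealed weight enumerator bounds the magnetization enumerator of every noise vector at positive magnetization. These codes can be list decoded with bounded lists at any radius below Gallager's distance bound, with no assumption that the degrees are large. Theorem 1 requires no replica symmetry assumption, because it compares two partition functions without evaluating either.

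The list size in Theorem 3 is very large, and the proof gives no efficient decoder. We also leave open the opposite extreme, the *least* crowded ball, which determines the covering radius.
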